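# How Many Uncertain Datapoints Does Exact Chance Constrained Classification Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Chance constrained classifiers are usually trained through conservative convex relaxations. This paper determines the statistical price of removing the conservatism. Suppose each datapoint has $n$ independent features with given supports, exact means and exact variances. At every risk level $\varepsilon\in(0,1)$, the exact worst-case chance constraint on a linear classifier has VC dimension $\Theta(n^3)$, although the classifier has only $n+1$ parameters. More generally, let a safe formulation waste a margin of at most $\eta\le 1/n$ times the width of the uncertainty box. The least possible VC dimension is then $\Theta(n\min\{n^2,\log(1/\eta)\})$. At any fixed small error rate, this is also the optimal worst-case number of training datapoints over all algorithms that output a linear classifier. When only means or bounds on moments are given, the upper bounds hold for every $\varepsilon$, and the lower bounds hold for $\varepsilon$ sufficiently small in terms of $n$.

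**Keywords** Chance-constraints · Moment information · VC dimension · Sample complexity

## 1 Introduction

In many classification problems a datapoint is known only through the ranges and a few moments of its features. Ben-Tal, Bhadra, Bhattacharyya and Nath [3] ask that each such datapoint be classified correctly with probability at least $1-\varepsilon$. They enforce this by second order cone constraints derived from Bernstein bounds. They evaluate the resulting classifier by, among other measures, the misclassification probabilities that can be certified on uncertain *test* datapoints. A guiding idea of their work is that a less conservative relaxation generalizes better.

The end point of this program is the exact constraint, which uses the given information with no loss. Its computational difficulty is the usual reason for relaxing it. We show that there is a second obstacle, which persists with unlimited computation. To learn a classifier that satisfies the exact constraint on most new datapoints, one can need order $n^3$ training datapoints. Order $n$ suffices for the convex formulations of [3] whenever they are feasible.

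We also determine the trade-off between these extremes. Conservatism is measured by a tolerance $\eta$: the value $\eta=1$ allows the bounding-box formulation, and $\eta=0$ forces exactness. Table 1 lists the orders of growth.

**Table 1** Capacity of formulations with $n$ independent features. Rows 1 and 2 follow from standard counting. Rows 3 and 4 are proved here, for every $\varepsilon\in(0,1)$.

| | Information on each feature | Formulation | VC dimension |
|---|---|---|---|
| 1 | support, exact mean and variance | Bernstein cone **MM-SMV** of [3] | $O(n)$ |
| 2 | full distribution, at most $s\ge2$ atoms | exact | $O(n^2\log s)$ |
| 3 | support, exact mean and variance | best with tolerance $2^{-n^2}\le\eta\le1/n$ | $\Theta(n\log(1/\eta))$ |
| 4 | support, exact mean and variance | exact | $\Theta(n^3)$ |

The idea of the lower bound is to make the worst-case distribution do arithmetic. We build a datapoint with $O(q)$ features whose worst-case distribution must select $q$ numbers of $q$ bits each and interleave them. Such a datapoint can test any one of $q^2$ binary digits of a classifier weight. Taking $q$ of order $n$, and testing order $n$ weights, gives the cubic bound.

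Section 1.1 reviews related results. Section 2 determines the VC dimension. Section 3 derives sample size bounds, with a lower bound valid for every learning algorithm. Section 4 concludes.

### 1.1 Review of Past Work

The formulations of [3] specialize the Bernstein scheme of Nemirovski and Shapiro [13]. With exact moments and no slack, the constraint for a datapoint with mean $\mu$ and label $y$ is

$$\textbf{(MM-SMV)}\qquad y(\mathbf w^\top\mu-b)\ge 1+\sqrt{2\ln(1/\varepsilon)}\,\|\Sigma\mathbf w\|_2,$$

where the diagonal matrix $\Sigma$ depends on the datapoint. This amounts to two polynomial inequalities of degree at most two, so its VC dimension is $O(n)$ by Goldberg and Jerrum [8]. Jacquet and Zorgati [10] give a tighter convex constraint. For such convex formulations, assuming feasibility and a fixed tie-breaking rule, the scenario bound of Calafiore and Campi [5] applies. With $O(n/\alpha)$ training datapoints and probability at least $3/4$, the hard-margin solution fails on at most a fraction $\alpha$ of new datapoints.

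For a fixed symmetric convex perturbation set, Cullina, Bhagoji and Mittal [6] show that the adversarial VC dimension of halfspaces is at most $n+1$. Robey et al. [15] study robustness to most perturbations drawn from a known distribution. Raman, Subedi and Tewari [14] show that this notion can preclude proper learning for specially constructed VC classes. VC theory has also been used to bound the number of noise scenarios in stochastic programs [12]. In our setting the hypotheses are ordinary halfspaces and each example carries its own ambiguity set. We know of no earlier superlinear lower bound for this class.

Several techniques are borrowed. Reading the digits of a real parameter is a classical source of VC lower bounds [8, 1], and the encoding of equations in one subset sum goes back to Karp [11]. The cubic upper bound uses the critical point method of real algebraic geometry [2]. The averaging argument of Section 3 follows Ehrenfeucht et al. [7]. The new step is to extract quadratically many digits per weight from a single moment problem.

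## 2 Capacity of Nearly Exact Formulations

A *datapoint* $D$ consists of a label $y\in\{-1,1\}$ and the following information on independent features $X_1,\dots,X_n$:

**Support** Finite bounds $l_j\le X_j\le u_j$, where $l_j=u_j$ is allowed.

**Moments** Closed intervals containing $\mathbf E[X_j]$ and $\mathbf E[X_j^2]$.

Let $\mathscr P_D$ be the set of product distributions consistent with this information, assumed nonempty. The upper bounds hold in this generality. The lower bounds use only one of two special cases:

**(E)** The first and second moments are given exactly.

**(M)** The first moments are given exactly and the second moments are unrestricted.

Case (E) is row 2 of Table 1 in [3]. Case (M) is contained in each of its other three rows.

Put $\omega_D(\mathbf w)=\sum_j|w_j|(u_j-l_j)$. A classifier $(\mathbf w,b)$ *clears $D$ with tolerance* $\eta\ge0$ if

$$\sup_{P\in\mathscr P_D}P\big(y(\mathbf w^\top X-b)\le\eta\,\omega_D(\mathbf w)\big)\le\varepsilon. \tag{1}$$

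It *satisfies* $D$ if (1) holds with $\eta=0$, and otherwise it *violates* $D$. The case $\eta=0$ is the test-time chance constraint of [3, Section 3].

A *formulation* is any rule that accepts or rejects pairs consisting of a classifier and a datapoint. It is *$\eta$-tight* if it rejects every violated pair and accepts every pair cleared with tolerance $\eta$. Neither convexity nor computability is required. The exact constraint is the only $0$-tight formulation. Requiring correct classification of the whole bounding box is $1$-tight.

The *VC dimension* of a formulation is the largest size of a set of datapoints each of whose subsets is the rejected subset for some classifier. Logarithms are binary, and $\log(1/0)=\infty$. Define

$$d(n,\eta)=n\min\{n^2,\log(1/\eta)\}.$$

**Theorem 1** *There are absolute constants $c,C,n_0>0$ and numbers $\varepsilon_n>0$ such that the following holds for $n\ge n_0$ and $0\le\eta\le1/n$.*

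*(a) For every $\varepsilon\in(0,1)$, some $\eta$-tight formulation has VC dimension at most $C\,d(n,\eta)$.*

*(b) In case (E) with any $\varepsilon\in(0,1)$, and in case (M) with $0<\varepsilon\le\varepsilon_n$, every $\eta$-tight formulation has VC dimension at least $c\,d(n,\eta)$.*

Part (b) is proved in Section 2.1 and part (a) in Sections 2.2 and 2.3.

### 2.1 Lower Bound using Support and Moments

Let $q\ge2$ be an integer and $M=2^{q^2}$. For $0\le k<q^2$ and $v\in\{0,1\}$, put

$$T_{k,v}=\bigcup_{r=0}^{M-1}\big[(2r+v)2^k,\ (2r+v+1)2^k\big].$$

The sets $T_{k,0}$ and $T_{k,1}$ cover $[0,M]$. If an integer $s\in[0,M)$ has $k$-th binary digit $v$, then $s+\frac12$ lies in $T_{k,v}$ and has distance at least $\frac12$ from $T_{k,1-v}$.

**Lemma 1** *There is an absolute constant $C_0$ with the following property. Let $0\le\eta\le2^{-C_0q^2}$. Assume case (E) with any $\varepsilon\in(0,1)$, or case (M) with $\varepsilon$ sufficiently small in terms of $q$. There are $K,\rho,c_+,c_->0$ and datapoints $D_{k,v}$, with $13q+5$ features and label $-1$, such that for all $t\in[0,M]$ the vector*

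$$\mathbf w(t)=(1,\dots,1,\ 1+\rho t/c_+,\ 1-\rho t/c_-)$$

*has these properties.*

*(i) If $t\in T_{k,v}$, then $(\mathbf w,K)$ violates $D_{k,v}$ for all $\mathbf w$ in a neighbourhood of $\mathbf w(t)$.*

*(ii) If $\operatorname{dist}(t,T_{k,v})\ge\frac12$, then $(\mathbf w(t),K)$ clears $D_{k,v}$ with tolerance $\eta$.*

*Proof* Fix $k,v$, and put $\Delta=2^k$ and $Z=2^{3q^2}$. We express membership in $T_{k,v}$ as a small optimization problem, and then make the worst-case distribution solve that problem.

**Step 1: an optimization problem.** Let $f_j=2\Delta\,2^{qj}$ for $0\le j<q$, and let $\mathscr C$ be the set of subset sums of the $f_j$. Then $\max\mathscr C\le2^{2q^2-q+1}$. For $z\ge0$, let $R(z)$ be the largest element of $\mathscr C$ not exceeding $z$.

The sums $\sum_{i=0}^{q-1}(-2)^i\beta_i$ with $\beta_i\in\{0,1\}$ are $2^q$ consecutive integers. Hence, as $z_0,\dots,z_{q-1}$ range over $\mathscr C$, the sum $\sum_i(-2)^iz_i$ ranges over a progression with $M$ terms and step $2\Delta$. Choose $o$ so that adding $o$ turns this progression into the left endpoints of the intervals of $T_{k,v}$. Then $|o|+\Delta\le Z$.

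Introduce $3q$ real variables $z_i,h_i,h_i'$ for $0\le i<q$, and denote them collectively by $\zeta=(\zeta_j)$. Write $s_i=z_i+h_{i+1}+h'_{i+1}$, with $h_q=h_q'=0$. Consider the $6q+2$ inequalities

$$\begin{gathered}
e_i:=h_i+s_i\ge0,\qquad e_i':=h_i'+s_i\ge0,\qquad z_i\ge0,\\
h_0+t-o\ge0,\qquad s_0-t+o+\Delta\ge0,\qquad \zeta_j+Z\ge0.
\end{gathered}\tag{2}$$

Each inequality contains at least one variable, and every variable in it has coefficient $+1$. The *defect* of a solution of (2) is

$$E(\zeta)=\sum_i(e_i+e_i')+\sum_i\big(z_i-R(z_i)\big)=\sum_jg_j\zeta_j-\sum_iR(z_i), \tag{3}$$

where $g_j\in\{1,3\}$.

*Claim 1* If $t\in T_{k,v}$, then (2) has a solution with $E=0$ and all $|\zeta_j|\le Z/2$. If $\operatorname{dist}(t,T_{k,v})\ge\frac12$, then every solution has $E\ge2^{-q}$.

*Proof* In the first case, choose $z_i\in\mathscr C$ with $0\le t-o-\sum_i(-2)^iz_i\le\Delta$. Set $h_i=h_i'=-s_i$, working downwards from $i=q-1$. Then $s_0=\sum_i(-2)^iz_i$ and $|s_i|\le2^q\max\mathscr C\le Z/2$, as required.

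For the second case, any solution satisfies $s_{i-1}=z_{i-1}-2s_i+e_i+e_i'$ for $1\le i<q$. Therefore

$$s_0=\sum_i(-2)^iz_i+\sum_{i\ge1}(-2)^{i-1}(e_i+e_i').$$

With $p=\sum_i(-2)^iR(z_i)$, this gives $|s_0-p|\le2^{q-1}(E-e_0)$. By (2), $o+s_0-e_0\le t\le o+s_0+\Delta$. Thus $t$ is within $2^{q-1}E$ of $[o+p,o+p+\Delta]\subseteq T_{k,v}$. □

**Step 2: encoding by one subset sum.** We define $N=13q+4$ *items*, which will become features. They are described using $4q+4$ ordered *slots*: one for each variable, two input slots, digit slots $0,\dots,q-1$, a step slot, and finally a root slot. Each item *fills* one slot and *opens* some earlier slots. It also has an offset $\phi_j$ and a positive multiplier $\gamma_j$, given in Table 2. The number $\rho>0$ will be fixed in Step 3, with $1/\rho$ an integer.

**Table 2** The items.

| Item | Fills | Opens | Offset | Multiplier |
|---|---|---|---|---|
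| variable $\zeta_j$ | its own slot | none | $Z$ | $1$ |
| input $\pm$ | its own slot | none | $\pm t$ | $1$ |
| digit $(j,\beta)$, $\beta\in\{0,1\}$ | digit slot $j$ | none | $-\beta f_j$ | $1$ |
| step $j$, $0\le j<q$ | step slot | digit slots above $j$ | $-f_j$ | $f_j-\sum_{i<j}f_i$ |
| hard selector, one per inequality $\sigma$ in (2) | root | slots of the variables and the input $\pm t$ in $\sigma$ | constant term of $\sigma$ | $W_\sigma$ |
| soft selector $i$, $0\le i<q$ | root | slot of $z_i$, step slot | $0$ | $\rho$ |

All offsets have absolute value at most $Z$.

Give the first slot the value $4N$ and each later slot $4N$ times the preceding value, with an extra factor $1/\rho$ at the first input slot. Let $K$ be the value of the root. The *size* $c_j$ of an item is the value of the slot it fills minus the values of the slots it opens. Sizes are positive integers. Variable items have sizes in $[4N,(4N)^{3q}]$, and all other items have sizes in $[1/\rho,K]$. Let $c_\pm$ be the sizes of the two inputs.

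Set $W_\sigma=1$, except for the inequalities $\zeta_j+Z\ge0$. Choose the multipliers of these so that, for every variable $\zeta_j$,

$$\sum_{\sigma\text{ containing }\zeta_j}W_\sigma=\frac{g_jc_j}{a},\qquad a=\begin{cases}2&\text{in case (E)},\\1&\text{in case (M)}.\end{cases} \tag{4}$$

A variable occurs in at most four other inequalities, so all $W_\sigma\ge1$. The total $W=\sum_\sigma W_\sigma$ is at most $2^{O(q^2)}$ and does not depend on $\rho,k,v$.

For a vector $x$ and a set $S$ of items, write $x(S)=\sum_{j\in S}x_j$.

*Claim 2* The sets with $c(S)=K$ are exactly the following.

- *Hard sets:* a hard selector together with the items in the slots it opens.
- *Soft sets:* a soft selector $i$, the variable $z_i$, a step item $j$, and one digit item for each digit slot above $j$.

*Proof* Expand $c(S)-K$ in the slot values. The coefficient of a slot is its number of fillers minus its number of openers, with a further $-1$ at the root. These integers have absolute value at most $N+1$, whereas successive values grow by a factor of at least $4N$. So $c(S)=K$ if and only if all coefficients vanish. Reading these conditions downwards from the root gives the list. □

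For fixed $i$, the soft sets correspond to the nonzero $p\in\mathscr C$: the step and digit offsets add up to $-p$, and $f_j$ is the smallest summand of $p$. The product of the multipliers in this set is $\rho$ times the gap between $p$ and its predecessor in $\mathscr C$. By telescoping, for $z\ge0$,

$$\sum_{\text{soft sets }S\text{ of }i\text{ with }p\le z}\ \prod_{j\in S}\gamma_j=\rho R(z). \tag{5}$$

**Step 3: a first order expansion.** Put $U_j=c_j+\rho\phi_j$. Let $r_j=c_j$ for variable items and $r_j=U_j$ for all others. Set $\delta=2^{-q-2}$ and $\tau=\delta/(36q)$. For $x\le U$, define

$$\Gamma_S(x)=\prod_{j\in S}\gamma_j\Big(\frac{r_j}{x_j}\Big)^a,\qquad
\Psi_-(x)=\sum_{\substack{c(S)=K\\x(S)\ge K-2\rho\tau}}\Gamma_S(x),\qquad
\Psi_+(x)=\sum_{\substack{c(S)=K\\x(S)\ge K+\rho\tau}}\Gamma_S(x).$$

Write $x_j=c_j+\rho\zeta_j$ for all items, so that $\zeta_j\le\phi_j\le Z$. If $S$ is counted in either sum, then $|\zeta_j|\le NZ$ for all $j\in S$. When $\rho N^2Z$ is small, these $x_j$ are positive and

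$$\prod_{j\in S}\Big(\frac{r_j}{x_j}\Big)^a=1-a\rho\sum_{\text{variables }j\in S}\frac{\zeta_j}{c_j}+O(\rho^2N^4Z^2). \tag{6}$$

The other items enter only the error term, because their sizes are at least $1/\rho$.

Fix $\rho=2^{-C_1q^2}$, where $C_1$ is a sufficiently large absolute integer. The multiplier products of all soft sets add up to at most $\rho qZ$. So, by (4) and (6), any sum of counted terms that includes every hard set equals

$$W-\rho\sum_{\text{variables }j}g_j\zeta_j+\sum_{\text{included soft }S}\ \prod_{j\in S}\gamma_j, \tag{7}$$

up to an error $O(\rho^2WN^4Z^2)$. For large $C_1$ this error is at most $\rho\delta/2$. A sum of counted terms that omits a hard set is at most

$$(W-1+\rho qZ)\big(1+O(\rho N^2Z)\big)\le W-\tfrac12. \tag{8}$$

*Claim 3* If $t\in T_{k,v}$, then $\Psi_+(x)\ge W-\rho\delta$ for some $x$ with $1\le x_j\le U_j$ for all $j$. If $\operatorname{dist}(t,T_{k,v})\ge\frac12$, then $\Psi_-(x)\le W-3\rho\delta$ for all $x\le U$.

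*Proof* In the first case, take the solution from Claim 1 and add $\tau$ to each variable. Put $x_j=U_j$ for the other items. Then $\Psi_+$ counts every hard set. It also counts every soft set whose $p$ is at most the original value of $z_i$. By (3), (5) and (7),

$$\Psi_+(x)\ge W-9q\rho\tau-\rho\delta/2\ge W-\rho\delta.$$

In the second case, (8) lets us assume that $\Psi_-$ counts every hard set. Since $\zeta_j\le\phi_j$ for the non-variable items, the variables satisfy each inequality of (2) up to $2\tau$. Adding $2\tau$ to every variable gives a solution $\zeta'$, and $E(\zeta')\ge4\delta$ by Claim 1. Every counted soft set has $p\le z_i+2\tau$. Hence

$$\Psi_-(x)\le W-\rho E(\zeta')+18q\rho\tau+\rho\delta/2\le W-3\rho\delta. \qquad\square$$

**Step 4: the datapoint.** For small $\lambda>0$, let $\theta_j=\lambda^{c_j}\gamma_jr_j^a$. Give each item a feature with the following information, *evaluated at $t=0$*.

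- In case (M): support $[0,U_j]$ and mean $\theta_j$.
- In case (E): support $[-1,U_j]$, mean $0$ and second moment $\theta_j$.

Place the inputs last and put $Y_j=w_j(t)X_j$. The two input weights lie in $[\frac12,2]$, and they rescale $U_j$ and $\theta_j$ to exactly their values at $t$. Thus $Y_j\le U_j$ and $\mathbf E|Y_j|^a=\theta_j$, now with the quantities evaluated at $t$. In the estimates below, $q$ is fixed, $\lambda\to0$, and all errors are uniform in $t,k,v$.

Suppose first that $t\in T_{k,v}$, and take $x$ from Claim 3. Give $Y_j$ two atoms. In case (M) they are $0$ and $x_j$, with mass $\theta_j/x_j$ at $x_j$. In case (E) they are $-\theta_j/x_j$ and $x_j$, with mass $\theta_j/(\theta_j+x_j^2)$ at $x_j$. These distributions are admissible for small $\lambda$, and their lower atoms tend to zero.

If $c(S)=K$, the probability that exactly the items of $S$ take their upper values is $\lambda^K(\Gamma_S(x)+o(1))$. These events are disjoint, so

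$$P\Big(\sum_jY_j>K\Big)\ge\lambda^K\big(W-\rho\delta-o(1)\big). \tag{9}$$

Suppose next that $\operatorname{dist}(t,T_{k,v})\ge\frac12$, and take any admissible product distribution. Let $A=\{j:Y_j>\rho\tau/N\}$. If $\sum_jY_j\ge K-\rho\tau$, then $Y(A)\ge K-2\rho\tau$. This implies

$$c(A)\ge K-2\rho\tau-\rho NZ>K-1.$$

By Markov's inequality and independence, the event $c(A)\ge K+1$ has probability $O(\lambda^{K+1})$.

To handle $c(A)=K$, let $\hat Y_j$ be independent with laws $|x|^a\,P(Y_j\in dx)/\theta_j$. For each $S$ with $c(S)=K$, a change of measure gives

$$P\big(Y(S)\ge K-2\rho\tau\big)=\lambda^K\,\mathbf E\big[\Gamma_S(\hat Y);\ \hat Y(S)\ge K-2\rho\tau\big].$$

This is valid because all coordinates in $S$ are positive on the event. The sum over $S$ is $\lambda^K\mathbf E[\Psi_-(\hat Y)]$. Claim 3 therefore yields

$$\sup_P P\Big(\sum_jY_j\ge K-\rho\tau\Big)\le\lambda^K\big(W-3\rho\delta+o(1)\big). \tag{10}$$

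For all sufficiently small $\lambda$, the number $p_\lambda=\lambda^K(W-2\rho\delta)$ lies strictly between the right sides of (10) and (9).

**Step 5: setting the risk level.** Add one more feature, with weight $1$.

In case (M), let this feature be identically zero and choose $\lambda$ with $p_\lambda=\varepsilon$. This is possible for all sufficiently small $\varepsilon$.

In case (E), choose a small $\lambda$ with $p_\lambda<\varepsilon$, and define $\pi$ by $\pi+(1-\pi)p_\lambda=\varepsilon$. Give the new feature support $[0,u]$, mean $\pi u$ and second moment $\pi u^2$, where $u=2K+2N$. Its only admissible law has mass $\pi$ at $u$ and the rest at $0$. When it equals $u$, the total score exceeds $K$. So each probability $p$ in (9) and (10) becomes $\pi+(1-\pi)p$.

In both cases, (9) provides a finitely supported admissible distribution with $P(\mathbf w(t)^\top X>K)>\varepsilon$. This persists for nearby $\mathbf w$, which proves (i).

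Finally, $K=\rho^{-1}(4N)^{4q+4}$, so $\omega_{D_{k,v}}(\mathbf w(t))\le2^{O(q^2)}$. For large $C_0$ we get $\eta\,\omega_{D_{k,v}}(\mathbf w(t))\le\rho\tau$, and (10) proves (ii). This completes the proof of Lemma 1. □

*Proof of Theorem 1(b)* Take

$$q=\Big\lfloor\min\Big\{\frac n{30},\ \sqrt{\log(1/\eta)/C_0}\Big\}\Big\rfloor,\qquad B=\lfloor n/4\rfloor.$$

For large $n_0$ we have $q\ge2$ and $Bq^2\ge c\,d(n,\eta)$. Let $\varepsilon_n$ be small enough for Lemma 1 for every integer between $2$ and $n/30$ in place of $q$.

Reserve $13q+3\le n/2$ *shared* coordinates and $B$ disjoint pairs of further coordinates. Let $D_{i,k,v}$ be the datapoint $D_{k,v}$ placed on the shared coordinates and pair $i$, with all other features identically zero.

For $\beta\in\{0,1\}^{B\times q^2}$, put $t_i=\frac12+\sum_k\beta_{ik}2^k$. Let $\mathbf w^\beta$ have weights $1\pm\rho t_i/c_\pm$ on pair $i$ and weight $1$ elsewhere. By Lemma 1,

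$$(\mathbf w^\beta,K)\text{ violates }D_{i,k,\beta_{ik}}\text{ and clears }D_{i,k,1-\beta_{ik}}\text{ with tolerance }\eta. \tag{11}$$

Hence every $\eta$-tight formulation shatters the $Bq^2$ datapoints $D_{i,k,1}$. □

### 2.2 Upper Bound for the Exact Constraint

We use three standard facts.

**(F1)** For an absolute constant $C$, any $s$ linear forms on $\mathbb R^r$ have at most $(Cs)^r$ sign patterns. The complement of the zero set of a nonzero real polynomial of degree at most $s$ has at most $(Cs)^r$ connected components [16].

**(F2)** A subset of $\mathbb C^r$ defined by polynomial equations of degree at most $s$ has degree at most $s^r$, where degree is summed over irreducible components. The Zariski closure of a linear image has no larger degree. A proper algebraic subset lies in a hypersurface of no larger degree [9].

**(F3)** The critical values of a polynomial map from a smooth complex variety to $\mathbb C^r$ lie in a proper algebraic subset (Sard's theorem).

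**Lemma 2** *For every $\varepsilon\in(0,1)$, the exact constraint has VC dimension $O(n^3)$.*

*Proof* We first reduce to four atoms per feature. Fix a classifier and all marginals but the $j$-th. Let $G(x)$ be the misclassification probability given $X_j=x$. The expectation of $(X_j,X_j^2,G(X_j))$ lies in the convex hull of the possible values of this vector. By Carathéodory's theorem, a law with at most four atoms has the same expectation. Applying this to each feature in turn preserves admissibility and the misclassification probability.

Suppose $m$ datapoints are shattered, and fix $2^m$ witnessing classifiers. Choose $\varepsilon'>\varepsilon$ such that each of the finitely many violations is witnessed by a distribution with misclassification probability at least $\varepsilon'$.

Fix a datapoint. Let $\xi=(x_{jr},p_{jr})\in\mathbb R^{8n}$ list the atoms and their masses. For $\sigma\in\{1,2,3,4\}^n$, put $Q_\sigma=-y(\sum_jw_jx_{j\sigma_j}-b)$. These are $4^n$ linear forms in the $4n+1$ quantities $w_jx_{jr}$ and $b$. By (F1), only $2^{O(n^2)}$ sets $F=\{\sigma:Q_\sigma\ge0\}$ can occur.

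For each such $F$, form the system consisting of the support, probability and moment conditions on $\xi$, together with

$$Q_\sigma\ge0\quad(\sigma\in F),\qquad\sum_{\sigma\in F}\prod_jp_{j\sigma_j}\ge\varepsilon'.$$

Write it as $P_i(\mathbf w,b,\xi)\ge0$. It has at most $4^n+O(n)$ inequalities, of degree at most $n+2$. A witness violates the datapoint if and only if one of these systems has a solution $\xi$.

Relax the inequalities to $P_i\ge-\delta_i$, with small $\delta_i>0$. Let $A_F\subseteq\mathbb R^{n+1}$ be the set of classifiers for which the relaxed system is solvable. The variables $\xi$ stay in a fixed compact set, so $A_F$ is closed. A witness for which the original system is solvable lies in the interior of $A_F$. By compactness, every other witness lies outside $A_F$ once the $\delta_i$ are small enough.

By (F3), we can also choose the $\delta_i$ so that, for every index set $I$, the gradients of the $P_i$, $i\in I$, are independent at every point of

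$$V_I=\{P_i=-\delta_i,\ i\in I\}\subseteq\mathbb C^{9n+1}.$$

In particular, $V_I$ is smooth, and it is empty if $|I|>9n+1$.

Take a boundary point of $A_F$, a solution $\xi$ above it, and its active set $I$. The gradients of the active $P_i$ *with respect to $\xi$* are dependent. Otherwise the implicit function theorem would make the point interior. Some combination of the full gradients therefore has zero $\xi$-part and nonzero $(\mathbf w,b)$-part. Hence the boundary point is a critical value of the projection $V_I\to\mathbb C^{n+1}$.

The critical set of this projection is defined by the equations of $V_I$ and by minors of degree $O(n^2)$. By (F2) and (F3), its image lies in a hypersurface of degree $n^{O(n)}$. Taking real or imaginary parts, we obtain a nonzero real polynomial of that degree which vanishes at the real points of the image.

There are $2^{O(n^2)}$ choices of $I$ and of $F$. Multiplying the polynomials over these choices and over all datapoints gives a nonzero polynomial of degree at most $m2^{O(n^2)}$. It vanishes on the boundary of every $A_F$. On each component of the complement of its zero set, membership in every $A_F$ is constant.

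No witness lies on the boundary of an $A_F$, so each can be moved into such a component without changing its memberships. Different witnesses then lie in different components. By (F1),

$$2^m\le\big(m2^{O(n^2)}\big)^{n+1},$$

and hence $m=O(n^3)$. □

### 2.3 Upper Bound for a Positive Tolerance

**Lemma 3** *For $n\ge2$, $0<\eta\le1$ and $\varepsilon\in(0,1)$, some $\eta$-tight formulation has VC dimension $O(n\log(n/\eta))$.*

*Proof* Write $X_j=l_j+(u_j-l_j)\xi_j$ with $0\le\xi_j\le1$. The signed score is $v_0+\sum_jv_j\xi_j$, where

$$v_0=y(\mathbf w^\top l-b),\qquad v_j=yw_j(u_j-l_j)$$

are linear forms in $(\mathbf w,b)$. Let $V=\max_{j\ge1}|v_j|\le\omega_D(\mathbf w)$.

Accept if $v_0>nV$, since the score is then always positive. Reject if $v_0\le-nV$, since it is then never positive. In the remaining case $V>0$. Round each of $v_0,\dots,v_n$ down to a multiple of $\eta V/(n+1)$. Accept if and only if the rounded score is nonpositive with worst-case probability at most $\varepsilon$. Rounding lowers the score by an amount in $[0,\eta V]$, so this formulation is $\eta$-tight.

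For a fixed datapoint, the decision is determined by the signs of the forms $v_j\pm v_i$, $v_0\pm nv_i$ and

$$v_j-\frac{r\eta}{n+1}\,v_i,\qquad r\in\mathbb Z,\quad |r|\le1+\frac{n(n+1)}{\eta},$$

where $0\le j\le n$ and $1\le i\le n$. There are $(n/\eta)^{O(1)}$ such forms. By (F1), shattering $m$ datapoints requires $2^m\le\big(m(n/\eta)^{O(1)}\big)^{n+1}$. This gives the bound. □

*Proof of Theorem 1(a)* The exact constraint is $\eta$-tight for every $\eta$. Use Lemma 2 if $\log(1/\eta)\ge n^2$. Otherwise use Lemma 3, noting that $\log(n/\eta)\le2\log(1/\eta)$. □

### 2.4 Note on the Source of the Cubic Growth

Suppose each feature has a *known* distribution with at most $s$ atoms. The exact constraint is then determined by the signs of $s^n$ linear forms, and (F1) gives VC dimension $O(n^2\log s)$. Four atoms per feature suffice in the moment problem, yet its VC dimension in case (E) is cubic. The extra factor $n$ arises because the worst-case atoms move with the classifier.

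The cubic lower bound uses weights specified to order $n^2$ bits. Lemma 3 shows that such fine resolution is unavoidable: cubic growth can be forced only at tolerances $2^{-\Omega(n^2)}$.

## 3 Learning to Certify Uncertain Test Data

A large VC dimension does not by itself force a large training set here. A learner might avoid the shattering classifiers and find one that satisfies all the datapoints in the construction. We now rule this out.

Let $\mathscr D$ be a distribution over datapoints. We take it to be countably supported, only to avoid measurability questions. Call $\mathscr D$ *$\eta$-realizable* if some classifier clears every datapoint in its support with tolerance $\eta$.

A learner, possibly randomized, receives $m$ independent datapoints from $\mathscr D$ and returns any $(\mathbf w,b)$. Its *error* is the $\mathscr D$-probability of the datapoints it violates. Let $m^*(n,\varepsilon,\eta,\alpha)$ be the least $m$ for which some learner achieves error at most $\alpha$, with probability at least $3/4$, on every $\eta$-realizable $\mathscr D$.

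**Theorem 2** *Let $n\ge n_0$, $0\le\eta\le1/n$ and $0<\alpha\le2^{-10}$. Assume case (E) with any $\varepsilon\in(0,1)$, or case (M) with $0<\varepsilon\le\varepsilon_n$. For absolute constants $c',C'>0$,*

$$c'\,\frac{d(n,\eta)}{\alpha}\ \le\ m^*(n,\varepsilon,\eta,\alpha)\ \le\ C'\,\frac{d(n,\eta)\log(1/\alpha)}{\alpha}.$$

*The upper bound holds for general moment intervals and every $\varepsilon\in(0,1)$.*

*Proof* For the upper bound, take the formulation of Theorem 1(a) and return any classifier that it accepts on the whole sample. One exists by realizability. For a family of sets of VC dimension at most $d$, a sample of size $O(d\alpha^{-1}\log(1/\alpha))$ meets every member of mass greater than $\alpha$, with probability at least $3/4$ [4]. Apply this to the rejected sets. Every violated datapoint is rejected, so the error is at most $\alpha$.

For the lower bound, keep $q$, $B$ and $D_{i,k,v}$ from Section 2.1. We add deterministic datapoints that confine the learner. Such a datapoint has $\omega_D=0$, so it is cleared exactly when its signed score is positive.

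The origin with label $-1$ enforces $b>0$. A classifier with $b>0$ can be rescaled so that $b=K$, without changing its error. Every inequality $\mathbf w^\top x<r$ or $\mathbf w^\top x>r$ with $r>0$ is then enforced by one deterministic datapoint.

Let $w_1$ be a shared weight and $w_i^\pm$ the weights of pair $i$. For a small $\chi>0$, define $\mathscr D_\beta$ by the following groups, with the mass spread uniformly within each group.

1. Mass $1/8$ lies on two datapoints enforcing $|w_1-1|<\chi$.
2. Mass $1/8$ lies on the datapoints enforcing $\sum_js_j(w_j-w_1)<\chi$, one for each choice of signs $s_j=\pm1$ on the shared coordinates.
3. Mass $1/8$ lies on $4B$ datapoints enforcing, for each $i$,
$$1-\chi<w_i^+<1+\rho M/c_++\chi,\qquad\big|c_+(w_i^+-1)+c_-(w_i^--1)\big|<\chi.$$
4. Mass $32\alpha$ lies on the $Bq^2$ datapoints $D_{i,k,1-\beta_{ik}}$.

The remaining mass, which exceeds $1/2$, lies on the origin with label $-1$. The classifier $(\mathbf w^\beta,K)$ clears all deterministic datapoints, and it clears group 4 by (11). So $\mathscr D_\beta$ is $\eta$-realizable.

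Consider any classifier with error at most $\alpha$. It satisfies the origin and group 1. If $|w_j-w_1|\ge\chi$ for some shared coordinate, then by symmetry at least a quarter of group 2 is violated. That would cost $1/32>\alpha$. Thus all shared weights lie within $2\chi$ of $1$.

Call pair $i$ *good* if its four datapoints in group 3 are satisfied. At most $32\alpha B$ pairs are not good. For a good pair, the weights on the shared coordinates and on that pair lie within $O(\chi)$ of the segment $\{\mathbf w(t):0\le t\le M\}$, with a constant depending only on $q$.

This segment is compact, and $T_{k,0}\cup T_{k,1}\supseteq[0,M]$. By Lemma 1(i), we can therefore fix $\chi$, independently of $\beta$ and the classifier, with the following property. For every good pair $i$ and every $k$, at least one of $D_{i,k,0}$ and $D_{i,k,1}$ is violated.

From the learner's output, define $\hat\beta_{ik}$ as the smallest $v$ for which $D_{i,k,v}$ is violated, or as $0$ if there is none. On a good pair, $\hat\beta_{ik}\ne\beta_{ik}$ means that the corresponding datapoint of group 4 is violated. Hence error at most $\alpha$ implies that the fraction of wrong bits is at most

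$$32\alpha+\frac{\alpha}{32\alpha}\le\frac1{16}.$$

A learner that succeeds with probability $3/4$ thus has an expected fraction of wrong bits at most $\frac1{16}+\frac14=\frac5{16}$.

Now choose $\beta$ uniformly at random, and suppose $m\le Bq^2/(128\alpha)$. Each index $(i,k)$ of group 4 is sampled with probability at most $1/4$. If it is not sampled, $\beta_{ik}$ is independent of the learner's output. So each bit is wrong with probability at least $\frac38>\frac5{16}$, a contradiction. Therefore $m^*>Bq^2/(128\alpha)\ge c'd(n,\eta)/\alpha$. □

Theorem 2 concerns the worst-case fraction of test datapoints on which the chance constraint holds. It does not concern nominal accuracy, and it does not conflict with the experiments of [3]. The convex formulations need fewer datapoints because their guarantee assumes more, namely that the conservative constraints can themselves be met.

## 4 Conclusions

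The statistical cost of tightening a chance constrained linear classifier was determined up to constant factors, at a fixed small error rate. For independent features with given supports and exact means and variances, three conclusions hold at every risk level.

1. The exact constraint has VC dimension $\Theta(n^3)$. In the worst case, every learner that outputs a linear classifier needs order $n^3$ datapoints to meet it.
2. For tolerances between $2^{-n^2}$ and $1/n$, the optimal cost is $\Theta(n\log(1/\eta))$.
3. Ambiguity accounts for a factor of at least order $n$, compared with known distributions having a bounded number of atoms.

When only means or bounds on moments are given, our lower bounds require a very small risk level depending on $n$. Whether the growth remains cubic at a fixed risk level in those models is left open. The upper bounds are statistical, and no claim is made that the corresponding learners are computationally efficient.

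## References

1. P. L. Bartlett, V. Maiorov, and R. Meir. Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks. *Neural Computation*, 10(8):2159–2173, 1998.
2. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.
3. A. Ben-Tal, S. Bhadra, C. Bhattacharyya, and J. Saketha Nath. Chance Constrained Uncertain Classification via Robust Optimization. *Mathematical Programming*, 127(1):145–173, 2011.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis Dimension. *Journal of the ACM*, 36(4):929–965, 1989.
5. G. Calafiore and M. C. Campi. Uncertain Convex Programs: Randomized Solutions and Confidence Levels. *Mathematical Programming*, 102(1):25–46, 2005.
6. D. Cullina, A. N. Bhagoji, and P. Mittal. PAC-Learning in the Presence of Adversaries. In *Advances in Neural Information Processing Systems*, 2018.
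7. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A General Lower Bound on the Number of Examples Needed for Learning. *Information and Computation*, 82(3):247–261, 1989.
8. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers. *Machine Learning*, 18:131–148, 1995.
9. J. Heintz. Definability and Fast Quantifier Elimination in Algebraically Closed Fields. *Theoretical Computer Science*, 24(3):239–277, 1983.
10. Q. Jacquet and R. Zorgati. Tight Bound for Sum of Heterogeneous Random Variables: Application to Chance Constrained Programming. arXiv:2211.12275, 2022.
11. R. M. Karp. Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
12. H. Lam and F. Li. General Feasibility Bounds for Sample Average Approximation via Vapnik–Chervonenkis Dimension. arXiv:2103.01324, 2021.
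13. A. Nemirovski and A. Shapiro. Convex Approximations of Chance Constrained Programs. *SIAM Journal on Optimization*, 17(4):969–996, 2006.
14. V. Raman, U. Subedi, and A. Tewari. On Proper Learnability between Average- and Worst-case Robustness. In *Advances in Neural Information Processing Systems*, 2023.
15. A. Robey, L. F. O. Chamon, G. J. Pappas, and H. Hassani. Probabilistically Robust Learning: Balancing Average- and Worst-case Performance. In *International Conference on Machine Learning*, 2022.
16. H. E. Warren. Lower Bounds for Approximation by Nonlinear Manifolds. *Transactions of the American Mathematical Society*, 133(1):167–178, 1968.
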